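\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Root Problem of the Line Graph Aggregation:\\
Realizing Degrees and Triangle Counts Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Line Graph Aggregation Network (LGAN) represents a node through the line
graph of its ego network. One can decide in linear time whether a graph is the
line graph of some root graph. In this paper, we ask the same question about the
representation: given an output of the LGAN, is there a graph that produces it?
For the color histograms of message passing networks, linear programming gives
the answer. We prove that the problem is undecidable for a single LGAN layer on
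unlabeled graphs, where each node reports only its degree and its number of
triangles. Specifically, for one fixed degree $r$, no algorithm separates the
triangle histograms of $r$-regular graphs from the vectors at distance at least
$\varepsilon$ from all of them, where $\varepsilon$ is part of the input. Hence
the Aldous--Lyons conjecture fails already for the number of triangles at a node
of a regular graph. Moreover, the problem remains undecidable when no frequencies
are prescribed and the input is a list of boundedly many (degree, triangle count)
pairs. For a single pair, we extend a theorem of Sheffield and Xi from abelian
Cayley graphs to all graphs.
\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) are usually compared by the pairs of graphs that they
distinguish. Message Passing Neural Networks (MPNNs) cannot count triangles, and
the LGAN of \citet{du} is an inexpensive remedy. It forms the line graph of the
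ego network of each node, and aggregates the target--neighbor edges and the
neighbor--neighbor edges separately. The design is motivated by the theorem of
\citet{whitney} that a connected graph is, with one exceptional pair, determined
by its line graph.

Whitney's theorem concerns the \emph{uniqueness} of a root graph. The classical
theory also settles its \emph{existence}, which can be tested in linear time
\citep{roussopoulos,lehot}. To our knowledge, the existence question has not been
asked for the LGAN:
\begin{quote}
\emph{Can one decide whether a given LGAN representation has a root graph?}
\end{quote}
This question has to be answered in order to decode a representation, or to
certify a bound on the output of a network for graphs of all sizes.

The question is nontrivial for the first layer on unlabeled graphs, which sees
only the sizes of the two parts of the local line graph. These are the degree and
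the triangle count of the node. For instance, let $\mu(t)$ be the fraction of nodes
of a cubic graph that lie in $t$ triangles. A node in two triangles belongs to a
diamond ($K_4$ minus an edge). The diamonds are disjoint, and each has two nodes in
two triangles and two nodes in one. Thus $\mu(2)\le\mu(1)$. Disjoint unions of
$K_{3,3}$, prisms, $K_4$ and rings of diamonds realize every rational $\mu$ with
this property. One may hope for a similar criterion in every degree, in the spirit
of \citet{eg}. We show that there is none. \textbf{Our contributions} are as
follows.

\begin{itemize}
\item[1.] \textbf{One fixed LGAN layer has an undecidable range.}
For a fixed $r$, it is undecidable whether a rational vector is the triangle
histogram of an $r$-regular graph, even approximately (Theorem~\ref{thm:main}).
Equivalently, one cannot recognize the distributions of local clustering
coefficients. The same statistic separates unimodular random graphs from limits of
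finite graphs (Corollary~\ref{cor:al}).

\item[2.] \textbf{Boundedly many node representations suffice.}
For a fixed $q_0$, it is undecidable whether a list of at most $q_0$ pairs $(d,t)$
is the set of (degree, triangle count) pairs of a finite graph
(Theorem~\ref{thm:set}).

\item[3.] \textbf{A single node representation must lie in narrow windows.}
We prove for all graphs the restriction on constant pairs $(d,t)$ that
\citet{sx} proved for abelian Cayley graphs (Theorem~\ref{thm:one}).
\end{itemize}

\section{Preliminary Concepts}

\subsection{The Basic Notations}

Unless stated otherwise, graphs are finite, simple and nonempty. They need not be
connected. We write $\mathcal N(v)$ and $\mathcal N[v]$ for the open and closed
neighborhoods of $v$. The \emph{type} of $v$ is $(d_v,t_v)$, where $d_v$ is its
degree and $t_v$ is the number of triangles containing it. Its \emph{deficiency}
$\bar t_v=\binom{d_v}{2}-t_v$ counts the non-edges in $\mathcal N(v)$. The
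\emph{histogram} $\mu_G$ is the distribution of the type of a uniformly random
node of $G$. For $r$-regular graphs we regard it as a distribution on
$\{0,\dots,\binom r2\}$. Distances between distributions are in $\ell_1$.

In Section~\ref{sec:enc}, the constants in $O(\cdot)$ are computable from the rule,
base graph or degree bound being encoded. They never depend on the error $\eta$ or
on the size of the structure being decoded. In particular, we may assume that
$\eta$ is small when proving an $O(\eta)$ bound.

\subsection{The LGAN Layer and Its Roots}

An LGAN layer computes
\[
\mathbf h'_v=\phi\Bigl(
\mathrm{AGGR}_t\{\!\{\mathbf h_{\{v,p\}}:p\in\mathcal N(v)\}\!\},\;
\mathrm{AGGR}_n\{\!\{\mathbf h_{\{p,q\}}:p,q\in\mathcal N(v),\ pq\in E\}\!\}\Bigr),
\]
where $\mathbf h_{\{p,q\}}$ is a symmetric combination of $\mathbf h_p$ and
$\mathbf h_q$. On constant input features, $\mathbf h'_v$ is a function of the type
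of $v$. With sum aggregation and a ReLU network $\phi$, every function on a finite
set of types is obtained. Taking one-hot vectors, the mean readout is $\mu_G$ and
the max readout is the support of $\mu_G$. We call $G$ a \emph{root} of $\mu$ if
$\mu_G=\mu$.

The analogous problem for MPNNs concerns the colors of the 1-dimensional
Weisfeiler--Lehman (1-WL) test. Its solution is known \citep[see][]{bc}, and we
recall it for comparison.

\begin{proposition}\label{prop:mpnn}
For any finite set of $L$-round 1-WL colors, the color histograms of graphs
supported on this set are the rational points of a computable rational polytope.
\end{proposition}

\begin{proof}
An $L$-round color determines the $(L-1)$-round color $c$ of the node and the
multiset of $(L-1)$-round colors $c'$ of its neighbors. Mark the half-edges of the
node by these pairs $(c,c')$. In a graph, $(c,c')$ and $(c',c)$ are equally
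frequent, which is a linear condition. If it holds, take an even integer multiple
of the histogram, pair the half-edges, and pass to a simple covering of the
resulting multigraph. By induction on the round, each node gets its prescribed
color.
\end{proof}

\subsection{The Lifts of a Graph}

Let $X$ be a connected graph and let $H$ be a graph with a labeling
$\pi:V(H)\to V(X)$. A node $v$ is \emph{sound} if $\pi$ maps $\mathcal N(v)$
bijectively onto $\mathcal N(\pi(v))$. If all nodes are sound, $H$ is a \emph{lift}
of $X$. The \emph{labeled histogram} of $H$ is the distribution of $(\pi(v),t_v)$.
A distribution on the pairs $(x,t)$ with $0\le t\le\binom{d_x}2$ is
\emph{balanced} if $x$ is uniform on $V(X)$.

In a lift, each edge of $X$ gives a bijection between two fibers of $\pi$. Each
closed walk therefore gives a permutation of a fiber, called its \emph{holonomy}.
The count $t_v$ is the number of triangles of $X$ at $\pi(v)$ whose holonomy
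fixes~$v$.

\begin{lemma}\label{lem:repair}
If $H$ has bounded degree and at most $u$ unsound nodes, then its fiber sizes differ
by $O(u)$. Adding $O(u)$ nodes and changing $O(u)$ edges turns $H$ into a lift, and
changes $O(u)$ triangle counts.
\end{lemma}

\begin{proof}
Delete all edges at unsound nodes. Over each edge of $X$ there remains a matching
that misses $O(u)$ nodes of the two fibers, and there are no other edges. Since $X$
is connected, the fiber sizes differ by $O(u)$. Equalize them and complete the
matchings.
\end{proof}

\subsection{The Subgroup Tests}

An \emph{action} assigns a permutation of a finite nonempty set $\Omega$ to each of
finitely many generators. Words in the generators and their inverses act on the
right. A \emph{rule} is a Boolean combination of conditions $\omega w=\omega$ on a
point $\omega\in\Omega$, where the $w$ are words. Fix an effective enumeration
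$\mathcal M_1,\mathcal M_2,\dots$ of the Turing machines. We use the following form
of the theorem of \citet[Section~7]{bclv} and \citet{bcv}. The rule is the
conjunction of the challenges of their subgroup test.

\begin{theorem}[Bowen, Chapman, Lubotzky and Vidick]\label{thm:bclv}
From $n$ one can compute a rule $R_n$ and a rational $\lambda_n>0$ as follows. If
$\mathcal M_n$ halts, some action satisfies $R_n$ at every point. Otherwise every
action violates $R_n$ on at least a $\lambda_n$ fraction of its points.
\end{theorem}

Note that rules may refer to \emph{labels}. Given an action and an arbitrary bit at
each point, replace $\Omega$ by two copies of itself. Let a new generator $y$ fix
the two copies of $\omega$ if its bit is $1$, and swap them otherwise. The
fractions of points fixed by the old words do not change. Conversely, in any action
$y$ defines the bit $[\omega y=\omega]$, and the bit of $\omega w$ is $1$ exactly
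when $wyw^{-1}$ fixes~$\omega$.

\section{Related Works}

\subsection{The Line-Graph-Based and Triangle-Aware Networks}

Aggregation over the edges among neighbors appeared earlier in \citet{liu}. Our
results apply to that model as well, and to any architecture that computes
arbitrary functions of $(d_v,t_v)$. Recent work on line graphs and the WL hierarchy
\citep{yang,ks} studies which graphs are distinguished, that is, the uniqueness
side. \citet{sl} and \citet{benedikt} proved undecidability results for the
verification of MPNNs, using arithmetic on features or on unbounded counts. In
contrast, the network in Theorem~\ref{thm:main} is fixed and has finitely many node
states. Proposition~\ref{prop:mpnn} solves the corresponding problem for MPNNs.

\subsection{The Realization of Local Statistics}

\citet{bulitko}, \citet{winkler} and \citet{csoka} proved that the existence of
graphs with prescribed neighborhoods is undecidable in several senses.
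Theorem~\ref{thm:bclv} gives a version with a computable gap, and refutes the
conjecture of \citet{al}. These results prescribe isomorphism types of balls, or
coincidences of labeled walks, and the set of possible local observations grows
with the instance. The usual decorations that remove labels are recognized by
inspecting whole balls. Our main task is to make such an encoding rigid when a node
reports a single number. We also borrow standard tools: one-in-three constraints
\citep{schaefer}, triangulated presentation complexes, and tilings that record
computations \citep{boas}.

When the number of nodes is prescribed, realization problems are decidable by
search; see \citet{em} for NP-complete examples and \citet{hartman} for graphlet
counts. \citet{harangi} described the possible pairs of \emph{average} triangle and
square counts of $r$-regular graphs, and showed that unimodular graphs add nothing
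to their closure. Theorem~\ref{thm:main} and Corollary~\ref{cor:al} show that both
conclusions fail for the \emph{distribution} of the triangle count.
\citet{caro} asked which single types $(r,c)$ occur at all nodes of a graph, and
\citet{sx} gave an approximate answer for abelian Cayley graphs.

\section{The Proposed Encoding}\label{sec:enc}

The encoding has four components. We first express a rule by triangle counts in the
lifts of a graph of bounded degree. We use this to merge all the rules $R_n$ into
one. We then remove the node labels, and finally make the graph regular.

\subsection{The Base Graph Construction}

\begin{lemma}\label{lem:base}
There is an absolute constant $D$ with the following property. From a rule $R$ and
words $u_1,\dots,u_q$, one can compute a connected graph $X$ with at least three
nodes and maximum degree at most $D$, and a rational affine map
$\alpha\mapsto\nu_\alpha$ from $[0,1]^q$ to balanced distributions, such that:
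\begin{itemize}
\item[(a)] If an action satisfies $R$ everywhere and each $u_j$ fixes an $\alpha_j$
fraction of its points, then some lift of $X$ has labeled histogram $\nu_\alpha$.
\item[(b)] If a lift has labeled histogram within $\eta$ of $\nu_\alpha$, then some
action violates $R$ on an $O(\eta)$ fraction of its points, and each $u_j$ fixes an
$\alpha_j+O(\eta)$ fraction.
\end{itemize}
For $q=0$, the distribution prescribes a single count $T_x$ for each $x\in V(X)$.
\end{lemma}

\begin{proof}
\emph{Normal form.} Every Boolean relation is an existentially quantified
conjunction of constraints ``exactly one of these three bits is $1$'', with
repeated variables allowed \citep{schaefer}. Treating the quantified bits as
labels, we may assume that $R$ is a conjunction of \emph{clauses} ``exactly one of
$w_1,w_2,w_3$ fixes $\omega$''.

For each word $w$ in a clause, and for each $w=u_j$, introduce a new \emph{test
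generator} $g$ and the relator $gw^{-1}$. A relator is a word required to fix every
point. Replace the occurrences of each old generator in these relators by distinct
copies $g_1,g_2,\dots$, and add the relators $g_ig_{i+1}^{-1}$. Now each copy occurs
at most three times in the relators, and each test generator occurs once.

\emph{Construction.} Take a square grid. Assign a different diagonal node, called a
\emph{site}, to each copy, each clause and each $u_j$. At the site of a copy attach
a $4$-cycle. For each test generator $g$, attach a triangle $cc_gc_g'$ at the site
$c$ of its clause or of its word $u_j$. For each clause add a node $e$ adjacent to
its six nodes $c_g,c_g'$. Call this graph $X_0$. Its only triangles are the
$cc_gc'_g$ and the $ec_gc'_g$.

Each relator defines a closed walk that goes around the cycles of its letters in
order, backwards for inverse letters. It travels from site $(i,i)$ to site $(j,j)$
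along row $i$ and column $j$. Take these walks together with the boundaries of the
grid squares. Each row and column serves at most three trips, so each node is
visited boundedly often.

We attach a \emph{cap} to each of these closed walks $x_1\cdots x_L$. Add a cycle
$y_1\cdots y_L$ and join $y_i$ to $x_i$ and $x_{i+1}$. Attach a second cycle to the
first in the same way, and triangulate the second cycle by a zigzag of chords. The
resulting graph $X$ has absolutely bounded degree. Call a triangle \emph{solid} if
it contains a cap node.

Let $T_x$ be the number of solid triangles at $x$, increased by $1$ at the nodes
$c,c_g,c'_g$ of a clause and by $2$ at its node $e$. The distribution $\nu_\alpha$
assigns the count $T_x$ to $x$, except that the three nodes of the triangle of
$u_j$ get $T_x+1$ with probability $\alpha_j$.

\emph{Proof of (a).} Let copies and test generators act so that all relators fix
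every point. Replace $\Omega$ by two copies, so that all fixed sets have even size.
Lift $X_0$ with fibers $\Omega$, using $g$ on the last edge of the cycle of $g$. On
the edge from $c'_g$ to $e$, use a permutation that moves exactly the fixed points
of $g$. Use the identity on all other edges. For a clause, exactly one of
$cc_gc'_g$ and $ec_gc'_g$ closes at each $\omega$. Hence the nodes over
$c,c_g,c'_g$ lie in one triangle and the nodes over $e$ lie in two. The triangle of
$u_j$ closes at an $\alpha_j$ fraction of the points.

The capped walks lift to closed walks. Attaching a copy of the cap to each of these
gives a lift of $X$. A solid triangle lies inside a cap, or is $y_ix_ix_{i+1}$ or
$y_iy_{i+1}x_{i+1}$, or is $y_iy_{i+1}x_i$ with $x_i=x_{i+2}$. In the last case the
lifted walks also backtrack. Thus every solid triangle closes at every point.

\emph{Proof of (b).} Let $f$ be the fiber size, and call a permutation \emph{small}
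if it moves $O(\eta f)$ points. At a cap node $y$, the number $T_y$ counts all
triangles of $X$ at $y$. So every solid triangle has small holonomy. A capped walk
bounds a disc of solid triangles. Its holonomy is a product of conjugates of
theirs, and is also small.

Identify the fibers over the grid along a spanning tree. The squares generate the
fundamental group of the grid, so every grid edge now carries a small permutation.
Let each generator act by the holonomy of its cycle. Then all relators are small.
If each old generator acts as its first copy, every test generator agrees with its
word outside $O(\eta f)$ points. Finally, at all but $O(\eta f)$ nodes over a site,
every solid triangle closes. There the remaining triangles count the test
generators of the site that fix the point. Comparing with $\nu_\alpha$ proves (b).
\end{proof}

\subsection{The Universal Rule}

The next lemma moves the machine out of the rule and into three frequencies.

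\begin{lemma}\label{lem:univ}
There are a fixed rule $U$ and fixed words $u_0,u_1,u_2$ such that from $m$ one can
compute a rational $\alpha\in[0,1]^3$ and a rational $\eta_m>0$ as follows. If
$\mathcal M_m$ halts, some action satisfies $U$ everywhere and each $u_j$ fixes an
$\alpha_j$ fraction of its points. Otherwise no action violates $U$ on at most an
$\eta_m$ fraction while having all three fractions within $\eta_m$ of the
$\alpha_j$.
\end{lemma}

\begin{proof}
\emph{Codes.} Apply Lemma~\ref{lem:base} to $R_n$ with $q=0$. Attach a pendant path
with new nodes $1,\dots,n^2$, each with $T_x=0$, and call the result $X_n$. Give
flag $0$ to path node $1$, flag $1$ to the path nodes congruent to $1$ modulo $n$,
and flag $2$ to all path nodes. Thus $n^j$ nodes have flag $j$.

Properly color the nodes and the edges of $X_n$ by a greedy algorithm, from
palettes independent of $n$. The \emph{code} of $x\in V(X_n)$ is a string with one
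track for each edge color $i$. Track $i$ spells $n$, the index of the edge of color
$i$ at $x$, and an end mark. It is blank if there is no such edge. The first letter
also records the color of $x$, its flags, $T_x$, and the set $I$ of edge colors at
$x$. A code determines $(n,x)$, and the codes form a decidable language over a fixed
alphabet.

Encode the space-time diagrams of a machine deciding this language by Wang tiles
\citep{boas}. We obtain a finite set of tiles, each carrying a letter, and a special
\emph{border} color, with the following properties. If a tiled rectangle has the
border color exactly on its boundary, then its bottom row spells a code followed by
blanks, and its other letters are blank. Each code occurs in such an $L\times L$
square for all $L$ beyond a computable bound. By recording this information in the
side colors, we also ensure that two tiles sharing a non-border side agree on which
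of the perpendicular sides are border. A \emph{corner} is a tile whose left and
bottom sides are border.

\emph{The rule.} Points are labeled by tiles. The generators are $a$ (right), $b$
(up), one $s_i$ for each edge color, and label bits $u_0,u_1,u_2$. The rule $U$
requires the following at $\omega$.
\begin{enumerate}
\item The label of $\omega$ is a tile, it matches the tiles at $\omega a^{\pm1}$ and
$\omega b^{\pm1}$, and $\omega ab=\omega ba$.
\item For each $i$, we have $\omega s_i^2=\omega$ and $\omega as_i=\omega s_ia$. The
tiles at $\omega$ and $\omega s_i$ agree on track $i$ and on being a corner.
\item If $\omega$ is a corner, then $\omega s_i$ records a different node color for
each $i\in I(\omega)$. Moreover, exactly $T(\omega)$ pairs $i<j$ in $I(\omega)$
satisfy $\omega s_is_l=\omega s_j$ for some $l\in I(\omega s_i)$.
\item $u_j$ fixes $\omega$ exactly when $\omega$ is a corner with flag $j$.
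\end{enumerate}
Choose $L$ large enough for all codes of $X_m$, and put
$\alpha_j=m^j/(L^2|V(X_m)|)$.

If $\mathcal M_m$ halts, then $X_m$ has a lift $H$ with $t_v=T_{\pi(v)}$ everywhere.
Let $\Omega=V(H)\times\mathbb Z_L^2$, and tile the torus of $v$ by the square of the
code of $\pi(v)$. Let $s_i$ move $v$ along its edge of color $i$, and fix $v$ if
there is none. This action has the required properties.

\emph{Decoding.} Conversely, suppose that at most $\eta|\Omega|$ points are
\emph{bad}, meaning that they violate $U$, and that the three fractions are within
$\eta$ of the $\alpha_j$. Write $E=\eta|\Omega|$. Constants may depend on $m$.

From a corner, walk along $a$ up to the first right border. From each point of this
row, walk along $b$ up to the first top border. Unless a bad point is met, these
walks end, because $a$ and $b$ have finite order and the tiles match. In that case
condition~1 shows that they sweep out a bordered rectangle, and we call the corner
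\emph{intact}. Otherwise consider the first bad point met. The corner is recovered
from it by walking left to the first left border, preceded by walking down to the
first bottom border if the point was met in a column. Hence at most $2E$ corners are
not intact.

An intact corner $\omega$ has a code $(n,x)$. If $i\in I(\omega)$ and $\omega s_i$
is intact, join the two corners. By condition~2 along the bottom row, their tracks
$i$ name the same edge of $X_n$. By condition~3, they encode its two ends. We obtain
a disjoint union of graphs $H_n$ labeled by $X_n$, in which a node has at most one
neighbor with each label. In total, all but $O(E)$ of their nodes are sound and have
the prescribed triangle count.

Let $N_j(n)$ count the nodes of $H_n$ with flag $j$, and put
\[
\Phi_n=m^2N_0(n)-2mN_1(n)+N_2(n).
\]
Since $\sum_nN_j(n)=\alpha_0m^j|\Omega|+O(E)$, we have $\sum_n\Phi_n=O(E)$. For
$n\le2m$, Lemma~\ref{lem:repair} gives $\Phi_n=(n-m)^2N_0(n)+O(E)$. For $n>2m$, the
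nodes of $X_n$ with flag $1$ start disjoint runs of $2m$ path nodes. These runs lift
disjointly from all but $O(E)$ of the starting nodes, counted over all $n>2m$
together. Therefore
\[
\sum_{n>2m}\Phi_n\ge m^2\sum_{n>2m}N_0(n)-O(E).
\]
It follows that $\sum_{n\ne m}N_0(n)=O(E)$, and so
$N_0(m)\ge\alpha_0|\Omega|-O(E)$.

Repair $H_m$ by Lemma~\ref{lem:repair} and delete the pendant paths. Only an
$O(\eta)$ fraction of the resulting lift has a wrong triangle count. By
Lemma~\ref{lem:base}(b), some action violates $R_m$ on an $O(\eta)$ fraction of its
points. Choose $\eta_m$ so that this fraction is less than $\lambda_m$. Then
$\mathcal M_m$ halts by Theorem~\ref{thm:bclv}.
\end{proof}

\subsection{The Removal of Labels}

An unlabeled node cannot read the types of its neighbors, so it cannot verify that
a gadget is attached to it. We enforce the gadgets by counting. They demand edges
from the original nodes, and the prescribed histogram leaves no edge to spare.

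\begin{lemma}\label{lem:labels}
For each connected graph $X$ with an edge, there are $\Delta$ and a rational affine
map $\psi$ from balanced distributions to distributions of types with degrees in
$[1,\Delta]$, such that:
\begin{itemize}
\item[(a)] If $\nu$ is the labeled histogram of a lift of $X$, then $\psi(\nu)$ has a
root.
\item[(b)] If $G$ has maximum degree at most $\Delta$ and
$\|\mu_G-\psi(\nu)\|\le\eta$, then some lift of $X$ has labeled histogram within
$O(\eta)$ of $\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Construction.} Number the arcs (oriented edges) of $X$ by $1,\dots,N$, and let
$\bar a$ be the reverse of the arc $a$. Put $M=100N^2$ and
\[
\beta_a=M^a,\qquad k_a=\beta_a+\beta_{\bar a},\qquad
p_a=\bigl(N+\min(a,\bar a)\bigr)M^{N+2}.
\]
To each edge $uv$ of a lift, with $(u,v)$ over $a$, attach a \emph{gadget}. This is a
new clique $Z\cup Y_a\cup Y_{\bar a}$ with parts of sizes
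$p_a,\beta_a,\beta_{\bar a}$. Join $u$ to $Z\cup Y_a$, join $v$ to
$Z\cup Y_{\bar a}$, and keep the edge $uv$. We call $u,v$ the \emph{ends} of the
gadget.

A node of $Z$ has degree $p_a+k_a+1$ and deficiency $k_a$. A node of $Y_a$ has degree
$p_a+k_a$ and deficiency $\beta_{\bar a}$. A node over $x$ that had $t$ triangles now
has type $(D_x,T'_x+t)$, where
\[
D_x=\sum_{a\text{ from }x}(p_a+\beta_a+1),\qquad
T'_x=\sum_{a\text{ from }x}\Bigl[\binom{p_a+\beta_a}{2}+p_a\Bigr].
\]
The base-$M$ digits show that the $D_x$ differ from each other and from all degrees
inside gadgets. Let $\Delta$ be the largest of all these degrees. The node counts of
this construction define $\psi(\nu)$ for every balanced $\nu$, and (a) holds.

For (b), put $E=\eta|V(G)|$. Call a node of $G$ a \emph{core} with label $x$ if its
degree is $D_x$. Call it a \emph{probe} if it has the type of some $Z$, and a
\emph{tip} if it has the type of some $Y_a$. At most $E$ nodes remain, and we call
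them \emph{stray}. A gadget of $G$ is a clique whose nodes have exactly the neighbors
described above, with two adjacent cores of any labels as its ends. Gadgets are
components of $G$ minus the cores, so they are disjoint.

\emph{Claim. A probe $z$ with no stray neighbor and at most two core neighbors lies
in a gadget.}

Let $z$ have the type of the edge $\{a,\bar a\}$, and write $p=p_a$, $k=k_a$ and
$K=2M^N$. The set $W=\mathcal N[z]$ has $p+k+2$ nodes. Let $F$ be the graph of its
$k$ non-edges. A non-core $y\in W$ has $\bar t_y\le K$. Its neighbors outside $W$
are not adjacent to $z$, so there are at most $K$ of them. It also misses at most
$k\le K$ nodes of $W$. Hence $|d_y-d_z|\le K$, and by the spacing of the $p_a$, the
type of $y$ belongs to the same edge $\{a,\bar a\}$.

At least $p-k>K$ nodes of $W$ are non-cores isolated in $F$. Their degree is at least
$p+k+1$, so they are probes with closed neighborhood $W$. A non-core of $W$ with a
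neighbor outside $W$ would thus have deficiency greater than $K$. Consequently, each
non-core of $W$ is a probe isolated in $F$ or a tip of $F$-degree $1$.

If $y'$ is the $F$-neighbor of a tip $y$, then $\bar t_y=k-\deg_F(y')$. So
$\deg_F(y')\in\{\beta_a,\beta_{\bar a}\}$, and $y'$ is a core. Thus every edge of $F$
joins a tip to a core, except possibly one edge between the two cores. Since
$\beta_a,\beta_{\bar a}\ge2$, there must be two cores $u,v$, each with a tip as an
$F$-neighbor, and
\[
\beta_a+\beta_{\bar a}=\deg_F(u)+\deg_F(v)-[uv\in F].
\]
As $|\beta_a-\beta_{\bar a}|\ge2$, the two degrees are $\beta_a$ and
$\beta_{\bar a}$, and $uv\notin F$. This proves the claim.

\emph{Counting.} Call a probe \emph{loose} if it lies in no gadget. By the claim, all
but $O(E)$ loose probes have at least three core neighbors. Give a probe of the edge
$\{a,\bar a\}$ the weight $(2p_a+k_a+2)/p_a\le9/4$. Under $\psi(\nu)$, the total
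degree of the cores equals the total weight of the probes. In $G$ these totals
therefore differ by $O(E)$.

For a core $v$, let the multiset $A(v)$ contain one arc for each gadget ending at
$v$, namely the arc $a$ such that $v$ is joined to $Z\cup Y_a$. From $d_v=D_x$ we get
$|A(v)|\le3N$. Let
\[
\rho(v)=d_v-\sum_{a\in A(v)}(p_a+\beta_a)
\]
count the neighbors of $v$ outside gadgets, and let $\ell(v)\le\rho(v)$ count its
loose neighbors. Put $\sigma(v)=\rho(v)-|A(v)|-\frac34\ell(v)$. Then
\begin{equation}\label{eq:slack}
\sum_{\text{cores}}\sigma(v)
=\sum_{\text{cores}}d_v-\sum_{\text{gadgets}}(2p_a+k_a+2)
-\frac34\sum_{\text{cores}}\ell(v)\le O(E),
\end{equation}
since the two subtracted sums cover the weight of all but $O(E)$ probes.

Call $v$ \emph{wasteful} if $\rho(v)\ge M$. Then $\sigma(v)\ge M/4-3N$. If $v$ has
label $x$ and is not wasteful, reducing $d_v=D_x$ modulo $M^{N+2}$ gives
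\[
\rho(v)+\sum_{a\in A(v)}M^a=\deg_X(x)+\sum_{a\text{ from }x}M^a .
\]
All digits here are less than $M$. Hence $A(v)$ consists of the arcs from $x$, each
once, and $\rho(v)=|A(v)|$. In particular, $\sigma(v)\ge-N$.

Suppose in addition that $v$ shares no gadget with a wasteful core. The other end of
its gadget of arc $a$ has the arc $\bar a$, so its label is the head of $a$. These
ends are distinct, and they exhaust the $\rho(v)$ remaining neighbors of $v$. Thus
$\sigma(v)=0$, and $v$ is sound in the subgraph $H$ induced by the cores. Its
triangle count in $G$ exceeds its count in $H$ by $T'_x$.

A wasteful core shares gadgets with at most $3N$ cores, and $M/4-3N-3N^2\ge1$. By
\eqref{eq:slack}, there are $O(E)$ wasteful cores, so the last paragraph applies to
all but $O(E)$ cores. The cores have a fixed positive mass under $\psi(\nu)$. Hence
the labeled histogram of $H$ is within $O(\eta)$ of $\nu$, and
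Lemma~\ref{lem:repair} completes the proof.
\end{proof}

\subsection{The Regularization}

\begin{lemma}\label{lem:reg}
Let $r=4\Delta(\Delta+1)$. There is a computable map $\chi$ from rational
distributions of types with degrees in $[1,\Delta]$ to rational distributions on
$\{0,\dots,\binom r2\}$, such that:
\begin{itemize}
\item[(a)] If $\mu$ has a root, then $\chi(\mu)$ has an $r$-regular root.
\item[(b)] If $G'$ is $r$-regular and $\|\mu_{G'}-\chi(\mu)\|\le\eta$, then
$\|\mu_G-\mu\|=O(\eta)$ for some $G$ of maximum degree at most $\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $(\Delta+1)!$ disjoint copies of a root. Split the copies of each node of degree
$b$ into groups of $b+1$, and join each group completely to a new clique on $r-b$
nodes. The result is $r$-regular. A new node has deficiency $\binom{b+1}2$. An old
node of type $(b,t)$ has $\binom{r-b}2+t$ triangles, and this number determines
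$(b,t)$ because $t\le\binom\Delta2<r-\Delta$. Its deficiency is at least
$r-\Delta>\binom{\Delta+1}2$. These node counts, normalized, define $\chi$, and (a)
holds.

For (b), put $E=\eta|V(G')|$. Call a node $z$ \emph{inner of kind} $b\in[1,\Delta]$
if $\bar t_z=\binom{b+1}2$, and call $W=\mathcal N[z]$ its \emph{block}. Let $h$ be
the number of nodes incident with a non-edge of $W$, and call these nodes
\emph{ports}. Then $b+1\le h\le r/4$. Equality $h=b+1$ holds exactly when the ports
are pairwise non-adjacent, and then we call the block \emph{perfect}.

By regularity, the other $r+1-h>3r/4$ nodes of $W$ have closed neighborhood $W$, so
they are inner of kind $b$. A port has a neighbor outside $W$, which is adjacent to
none of them. Hence a port has deficiency greater than $3r/4$ and is not inner. No
node is a port of two blocks, since its degree would exceed $r$. Thus the blocks are
disjoint.

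Give each inner node of kind $b$ the weight $(b+1)/(r-b)$. Under $\chi(\mu)$, the
number of non-inner nodes equals the total weight, so in $G'$ the two differ by
$O(E)$. A block has weight at most $b+1$. Therefore
\[
\#\{\text{nodes in no block}\}+\sum_{\text{blocks}}(h-b-1)=O(E),
\]
and all but $O(E)$ nodes lie in perfect blocks.

Let $G$ be induced by the ports of the perfect blocks. Its degrees are at most
$\Delta$. Consider a port of kind $b$ in $G$ whose neighbors all lie in perfect
blocks. It has degree $b$ in $G$, and it has $\binom{r-b}2$ more triangles in $G'$
than in $G$. All but $O(E)$ non-inner nodes are of this form, and non-inner nodes
have mass at least $1/r$ under $\chi(\mu)$. Hence $\|\mu_G-\mu\|=O(\eta)$.
\end{proof}

\section{Theoretical Properties of the Root Problem}

\subsection{The Range of One Fixed Layer}

\begin{theorem}[Triangle histograms are undecidable]\label{thm:main}
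There is an integer $r$ such that from $m$ one can compute a rational distribution
$\mu_m$ on $\{0,\dots,\binom r2\}$ and a rational $\varepsilon_m>0$ with the
following properties.
\begin{itemize}
\item If $\mathcal M_m$ halts, then $\mu_G=\mu_m$ for some $r$-regular graph $G$.
\item Otherwise $\|\mu_G-\mu_m\|\ge\varepsilon_m$ for every $r$-regular graph $G$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:base} to the rule $U$ and the three words of
Lemma~\ref{lem:univ}. This fixes $X$, and then Lemmas~\ref{lem:labels}
and~\ref{lem:reg} fix $\Delta$ and $r$. Given $m$, compute $\alpha$ and $\eta_m$ by
Lemma~\ref{lem:univ}, and put $\mu_m=\chi(\psi(\nu_\alpha))$. If $\mathcal M_m$
halts, the three parts (a) give a root. Conversely, by the three parts (b), an
$r$-regular graph within $\varepsilon$ of $\mu_m$ gives an action whose violations
and frequency errors are at most $C\varepsilon$, for a constant $C$ independent of
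$m$. Take $\varepsilon_m=\eta_m/C$.
\end{proof}

\begin{corollary}\label{cor:opt}
For this $r$, no computable function of a realizable histogram bounds the order of
its smallest root. Moreover, no algorithm takes a one-layer LGAN with rational
weights and scalar mean readout, together with a rational $\varepsilon>0$, and
approximates the supremum of its output on $r$-regular graphs within $\varepsilon$.
\end{corollary}

\begin{proof}
A bound on the order would decide the halting problem by exhaustive search. For the
second statement, the closure $\mathcal K$ of the set of histograms is convex, by
taking disjoint unions. Every rational vector $f$ gives a layer with output
$\langle f,\mu_G\rangle$, and
\[
\operatorname{dist}(\mu,\mathcal K)=\max_{\|f\|_\infty\le1}
\Bigl(\langle f,\mu\rangle-\sup_G\langle f,\mu_G\rangle\Bigr).
\]
The bracket is $2$-Lipschitz in $f$. Approximating it on a finite net would give
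$\operatorname{dist}(\mu_m,\mathcal K)$ within $\varepsilon_m/3$.
\end{proof}

\begin{corollary}\label{cor:al}
There is a unimodular random rooted $r$-regular graph $(G,o)$, possibly infinite,
such that the law of $t_o$ is not a limit of triangle histograms of finite
$r$-regular graphs.
\end{corollary}

\begin{proof}
We follow the computability argument of \citet{bclv}. For $R\ge1$, consider the
rooted graphs of radius at most $R$ and maximum degree at most $r$ in which the
nodes at distance less than $R$ from the root have degree $r$. Let $P_R$ consist of
the distributions on them for which the law of the $(R-1)$-neighborhood of a random
arc from the root is invariant under reversing the arc. This is a computable
rational polytope, and it contains the ball statistics of every finite $r$-regular
graph.

The set of $m$ such that, for some $R$, no point of $P_R$ has the marginal $\mu_m$ is
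recursively enumerable. It contains only indices of non-halting machines, so it
misses one such index $m$. By compactness, this $\mu_m$ is the law of $t_o$ in an
involution-invariant random graph. Such a graph is unimodular \citep{al}, and
Theorem~\ref{thm:main} separates $\mu_m$ from all finite graphs.
\end{proof}

\subsection{The Root Problem without Frequencies}

So far the prescribed frequencies have been essential. We now make the types
themselves enforce the frequencies. The first step describes the graphs whose
neighborhoods are nearly complete.

\begin{lemma}\label{lem:cluster}
Let $C\ge1$ and $s\ge1000C$. Suppose that $|d_v-s|\le C$ and $\bar t_v\le Cs$ for all
nodes. Then the nodes can be partitioned into \emph{clusters} so that each $v$ has
$a_v\le14C$ non-neighbors in its cluster and $b_v\le14C$ neighbors outside it.
\end{lemma}

\begin{proof}
Let $\delta(u,v)=|\mathcal N[u]\mathbin{\triangle}\mathcal N[v]|$. We have
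$\delta(u,v)\le2|\mathcal N[v]\setminus\mathcal N[u]|+2C$, and hence
\begin{equation}\label{eq:delta}
\sum_{u\in\mathcal N(v)}\delta(u,v)\le4\bar t_v+2Cd_v\le7Cs.
\end{equation}
So at most $s/10$ neighbors $u$ of $v$ have $\delta(u,v)>70C$. If
$\delta(u,v)\le s/2$, then $u$ and $v$ have more than $s/5$ common neighbors. One of
these is within $70C$ of both, so $\delta(u,v)\le140C$. Thus $\delta\le s/2$ is an
equivalence relation, and we take its classes as the clusters. Now
\eqref{eq:delta} gives $b_v\le14C$. A non-neighbor in the cluster of $v$ is adjacent
to at least $s/2$ neighbors of $v$, so it contributes at least $s/2$ to
\eqref{eq:delta}. This gives $a_v\le14C$.
\end{proof}

For a cluster $Q$, let $F$ be the graph of its non-edges and let $k_Q$ be their
number. For $v\in Q$, let $e_v$ count the edges of $F$ that contain an $F$-neighbor
of $v$, and let $t'_v$ count the triangles at $v$ not contained in $Q$. Counting the
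non-edges in $\mathcal N(v)$ gives
\begin{equation}\label{eq:def}
\bar t_v=k_Q-e_v+b_v(d_v-b_v)+\binom{b_v}2-t'_v .
\end{equation}
Here $e_v\le a_v\max_{u\in Q}a_u$ and $t'_v\le b_v\max_ub_u+\binom{b_v}2$. With an
absolute constant, it follows that
\begin{equation}\label{eq:rough}
\bar t_v=k_Q+b_vs+O(C^2).
\end{equation}

\begin{theorem}[Boundedly many types are undecidable]\label{thm:set}
There is an integer $q_0$ such that from $m$ one can compute a set $S_m$ of at most
$q_0$ pairs $(d,t)$ with the following properties.
\begin{itemize}
\item If $\mathcal M_m$ halts, then $S_m$ is exactly the set of types of some graph.
\item Otherwise every graph has a node whose type is not in $S_m$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Parameters.} Let $\mu_m$ from Theorem~\ref{thm:main} give mass $n_i/n$ to the
count $\tau_i$, for $i=1,\dots,q$, where $2\le n_1\le\dots\le n_q$ and
$n=\sum n_i$. We have $q\ge3$, since cores with different labels give different
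counts. In this proof, $O(\cdot)$ depends only on $n$ and $r$. Choose a multiple
$\Lambda$ of $n-1$ that is large in terms of $n$ and $r$, and then $s$ large in terms
of $\Lambda$. The thresholds required below are computable. Put
\[
B_i=\Lambda\bigl((4n)^{q+1}+(4n)^i\bigr)+[i=1],\qquad
k=\binom n2+\sum_in_iB_i=O(\Lambda).
\]
The $B_i$ differ pairwise by at least $\Lambda$, and their ratios are at most $3/2$.
We need two arithmetic facts.
\begin{itemize}
\item[(A)] $n-1$ does not divide $2(k-B_i)$. Indeed, the residue is $2n_1$ or
$2n_1-2$, which lies in $[2,2n/3]$.
\item[(B)] If $\sum_in'_i(B_i+\frac{n-1}2)=k$ with integers $n'_i\ge0$, then
$n'_i=n_i$ for all $i$. Indeed, $\sum n'_i\le2n$. As $\Lambda$ is large,
$\sum_i(n'_i-n_i)((4n)^{q+1}+(4n)^i)=0$. The least $i$ with $n_i'\ne n_i$ would give
a contradiction modulo $(4n)^{i+1}$.
\end{itemize}

\emph{Construction.} Let $F_0$ be the following graph on $s$ nodes. It has a clique
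of $n$ \emph{ports}, of which $n_i$ have kind $i$. Each port of kind $i$ is joined to
its own \emph{marker}, and this marker has $B_i-1$ pendant \emph{leaves}. The other
nodes are isolated and form the \emph{bulk}. Thus $F_0$ has $k$ edges. The set $S_m$
consists of the following $3q+1$ distinct types, so we may take
$q_0=3\binom r2+4$.
\begin{center}
\begin{tabular}{lll}
\toprule
name & degree & deficiency\\
\midrule
bulk & $s-1$ & $k$\\
leaf of kind $i$ & $s-2$ & $k-B_i$\\
marker of kind $i$ & $s-1-B_i$ & $k-(B_i+n-1)$\\
port of kind $i$ & $s-1-n+r$ &
$k-\bigl(B_i+n-1+\binom n2\bigr)+r(s-1-n)+\binom r2-\tau_i$\\
\bottomrule
\end{tabular}
\end{center}
Suppose that $\mu_m$ has an $r$-regular root. A disjoint union of $n$ copies splits
into groups of $n$ nodes, each containing $n_i$ nodes with count $\tau_i$. Take $n$
copies of this union, and form new groups by taking the $l$-th member of an old group
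from copy $c+l$ modulo $n$, for each $c$. The new groups are independent sets. Make
each of them the ports of a new copy of the complement of $F_0$. By \eqref{eq:def},
the set of types of the resulting graph is $S_m$.

Conversely, let all types of $G$ lie in $S_m$, and name the nodes by their types.
Apply Lemma~\ref{lem:cluster} with $C=2k$. Since $s$ is large and $k_Q\ge0$,
equation \eqref{eq:rough} gives $b_v\le r$ for ports and $b_v=0$ for all other nodes.
Hence $t'_v=O(1)$ for ports, and $t'_v=0$ otherwise. Fix a cluster $Q$. We show that
its graph $F$ is a copy of $F_0$.

\emph{Step 1: $Q$ contains a non-port.} Otherwise \eqref{eq:rough} shows that $b_v$
has a constant value $b$ on $Q$. All ports have the same degree, so $a_v$ has a
constant value $a$, and $k_Q=a(s-n+r+a-b)/2$. By \eqref{eq:rough}, $a/2+b=r$. Then
\eqref{eq:def} gives $\bar t_v=rs+O(1)$. However, the table gives
$\bar t_v=rs+k-B_i+O(1)$, and $k-B_i\ge\Lambda$. This is a contradiction.

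\emph{Step 2: $|Q|=s$.} By Step~1 and \eqref{eq:rough}, $k_Q$ is bounded
independently of $s$. Therefore all ports in $Q$ have $b_v=r$, and $F$ has an
isolated node. Write $|Q|=s-j$. The $F$-degrees of bulk nodes, leaves, ports and
markers of kind $i$ are respectively
\[
-j,\qquad1-j,\qquad n-j,\qquad B_i-j.
\]
So $j\in\{0,1,n,B_1,\dots,B_q\}$. Applying \eqref{eq:def} to an isolated node gives
$k_Q=k$ if $j=0$. It gives $k_Q=k-B_i$ for some $i$ if $j=1$, and $k_Q=k-B_i+O(1)$
otherwise. In all cases $0<k_Q\le k$.

If $j\ge n$, every positive $F$-degree is at least $\Lambda$. Then
$k_Q\ge\Lambda^2/2>k$, which is impossible. If $j=1$, a marker of kind $l$ would have
$e_v=B_l-B_i+n-1<B_l-1=a_v$, whereas always $e_v\ge a_v$. So every positive
$F$-degree is $n-1$, contrary to (A). Hence $j=0$ and $k_Q=k$.

\emph{Step 3: $F\cong F_0$.} A leaf of kind $i$ has $e_v=B_i$, so its $F$-neighbor is
a marker of kind $i$. A marker $v$ of kind $i$ has $e_v=B_i+n-1$. Thus exactly $n-1$
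edges of $F$ avoid $v$ and contain an $F$-neighbor of $v$. A leaf contributes no such
edge, another marker would contribute more than $n-1$, and two ports would
contribute at least $2n-3$. So $v$ is joined in $F$ to exactly one port, and otherwise
to leaves.

A port of kind $l$ has $e_v=B_l+O(1)$ by \eqref{eq:def}. On the other hand, $e_v$ is,
up to $O(1)$, the sum of the $F$-degrees of the markers joined to $v$. So there is
exactly one such marker, and it has kind $l$. The other $n-1$ neighbors of $v$ in $F$
are ports. If $Q$ has $n'_i$ ports of kind $i$, counting the edges of $F$ and using
(B) gives $n'_i=n_i$. Hence there are $n$ ports, they form a clique of $F$, and
$F\cong F_0$.

The ports of a cluster are therefore pairwise non-adjacent in $G$, and all the ports
together induce an $r$-regular graph $H$. A triangle that leaves a cluster consists
of ports, so $t'_v$ is the triangle count of $v$ in $H$. Comparing \eqref{eq:def}
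with the table gives $t'_v=\tau_i$ for ports of kind $i$. Thus $\mu_H=\mu_m$, and
$\mathcal M_m$ halts.
\end{proof}

\subsection{The Case of a Single Type}

If all nodes have the same type $(r,c)$, an LGAN of any depth gives them the same
representation. Here $r$ is arbitrary. \citet{sx} constructed such graphs with
$c=\binom r2-\frac{rx}2+y$ for $y$ in windows of length $\Theta(x^2)$, and proved that
abelian Cayley graphs always admit such an expression with $|y|=O(x^2)$. They
conjectured that every realizable type has an abelian Cayley realization, which would
extend this bound to all graphs. Lemma~\ref{lem:cluster} gives the extension
directly.

\begin{theorem}[Windows for a single type]\label{thm:one}
There is an absolute constant $C_0$ such that, if all nodes of a graph have type
$(r,c)$, then $c=\binom r2-\frac{rx}2+y$ for some integer $x\ge0$ and some $y$ with
$|y|\le C_0x^2$.
\end{theorem}

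\begin{proof}
Let $\bar t=\binom r2-c$. If $\bar t=0$, take $x=y=0$. Otherwise put
$C=\max(1,\bar t/r)$, and let $C_1$ be a large absolute constant. If $r\le C_1C^2$,
take $x=\lceil2\bar t/r\rceil\ge C$. Then $|y|\le r/2\le C_1x^2$.

If $r>C_1C^2$, apply Lemma~\ref{lem:cluster} with $s=r$ and fix a cluster $Q$. By
\eqref{eq:rough}, $b_v$ has a constant value $b$ on $Q$. By regularity, $a_v$ has a
constant value $a$, and $k_Q=a(r+1+a-b)/2$. For $x=a+2b$, equation \eqref{eq:rough}
becomes $\bar t=rx/2+O(C^2)$. We have $x\ge1$, since otherwise $Q$ is a complete
component and $\bar t=0$. For large $C_1$ the error term is at most $r$. Hence
$C\le x/2+1\le2x$, and the error is $O(x^2)$.
\end{proof}

Note that the conjecture itself fails for the icosahedron, whose type is $(5,5)$. An
abelian Cayley graph of this type would have exactly ten ordered triples of
generators with sum zero. Rotating the triples shows that the number of generators of
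order three is $1$ modulo $3$. This number is even, so it is four. The generators are
then $\pm g,\pm h$ of order three and one involution, and they give only four triples
with sum zero.

\section{Conclusion}

In this paper, we asked whether the roots of an LGAN representation can be
recognized, as the roots of a line graph can. They cannot, even for the first layer
on unlabeled graphs. The problem is undecidable for histograms at one fixed degree,
and for sets containing boundedly many types. Thus the neighbor--neighbor
aggregation, although cheap to evaluate, replaces the polytopes of message passing by
a convex set that no algorithm can approximate. Our constants $r$ and $q_0$ are very
large, and we have not tried to reduce them. It remains open to find the least degree
at which the triangle histograms are no longer described by a polytope, and whether
the exact problem is decidable for a single type.

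\begin{thebibliography}{99}\small

\bibitem[Aldous and Lyons(2007)]{al}
Aldous, D.; and Lyons, R. 2007. Processes on Unimodular Random Networks.
\emph{Electronic Journal of Probability}, 12: 1454--1508.

\bibitem[Benedikt et~al.(2024)]{benedikt}
Benedikt, M.; Lu, C.-H.; and Tan, T. 2024. Decidability of Graph Neural Networks via
Logical Characterizations. arXiv:2404.18151.

\bibitem[Bordenave and Caputo(2015)]{bc}
Bordenave, C.; and Caputo, P. 2015. Large Deviations of Empirical Neighborhood
Distribution in Sparse Random Graphs. \emph{Probability Theory and Related Fields},
163: 149--222.

\bibitem[Bowen et~al.(2024)]{bclv}
Bowen, L.; Chapman, M.; Lubotzky, A.; and Vidick, T. 2024. The Aldous--Lyons
Conjecture I: Subgroup Tests. arXiv:2408.00110.

\bibitem[Bowen et~al.(2025)]{bcv}
Bowen, L.; Chapman, M.; and Vidick, T. 2025. The Aldous--Lyons Conjecture II:
Undecidability. arXiv:2501.00173.

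\bibitem[Bulitko(1973)]{bulitko}
Bulitko, V.~K. 1973. Graphs with Prescribed Environments of the Vertices.
\emph{Trudy Mat. Inst. Steklov.}, 133: 78--94.

\bibitem[Caro et~al.(2024)]{caro}
Caro, Y.; Lauri, J.; Mifsud, X.; Yuster, R.; and Zarb, C. 2024. Flip Colouring of
Graphs. \emph{Graphs and Combinatorics}, 40.

\bibitem[Cs\'oka(2011)]{csoka}
Cs\'oka, E. 2011. An Undecidability Result on Limits of Sparse Graphs.
arXiv:1108.4995.

\bibitem[Du et~al.(2025)]{du}
Du, L.; Bai, L.; Li, J.; Cui, L.; Du, H.; Zhang, L.; Chen, Y.; and Li, Z. 2025. LGAN:
An Efficient High-Order Graph Neural Network via the Line Graph Aggregation.
arXiv:2512.10735.

\bibitem[Erd\H{o}s and Gallai(1960)]{eg}
Erd\H{o}s, P.; and Gallai, T. 1960. Graphs with Prescribed Degrees of Vertices (in
Hungarian). \emph{Matematikai Lapok}, 11: 264--274.

\bibitem[Erd\H{o}s and Mikl\'os(2016)]{em}
Erd\H{o}s, P.~L.; and Mikl\'os, I. 2016. Not All Simple Looking Degree Sequence
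Problems Are Easy. arXiv:1606.00730.

\bibitem[Harangi(2013)]{harangi}
Harangi, V. 2013. On the Density of Triangles and Squares in Regular Finite and
Unimodular Random Graphs. \emph{Combinatorica}, 33: 531--548.

\bibitem[Hartman et~al.(2025)]{hartman}
Hartman, D.; Pokorn\'a, A.; Trlifaj, D.; and Vena, L. 2025. Reconstructing Graphs and
Their Connectivity Using Graphlets. arXiv:2508.19189.

\bibitem[Kunisky and Sawczuk(2026)]{ks}
Kunisky, D.; and Sawczuk, H. 2026. Transfer of Weisfeiler-Leman Equivalence under
Graph Operations. arXiv:2611.05366.

\bibitem[Lehot(1974)]{lehot}
Lehot, P.~G.~H. 1974. An Optimal Algorithm to Detect a Line Graph and Output Its Root
Graph. \emph{Journal of the ACM}, 21(4): 569--575.

\bibitem[Liu et~al.(2022)]{liu}
Liu, M.; Yu, H.; and Ji, S. 2022. Empowering GNNs via Edge-Aware Weisfeiler-Leman
Algorithm. arXiv:2206.02059.

\bibitem[Roussopoulos(1973)]{roussopoulos}
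Roussopoulos, N.~D. 1973. A Max$\{m,n\}$ Algorithm for Determining the Graph $H$ from
Its Line Graph $G$. \emph{Information Processing Letters}, 2(4): 108--112.

\bibitem[S\"alzer and Lange(2022)]{sl}
S\"alzer, M.; and Lange, M. 2022. Fundamental Limits in Formal Verification of
Message-Passing Neural Networks. arXiv:2206.05070.

\bibitem[Schaefer(1978)]{schaefer}
Schaefer, T.~J. 1978. The Complexity of Satisfiability Problems. In
\emph{Proceedings of STOC}, 216--226.

\bibitem[Sheffield and Xi(2025)]{sx}
Sheffield, N.~S.; and Xi, Z. 2025. Graphs With the Same Edge Count in Each
Neighborhood. arXiv:2507.14473.

\bibitem[van Emde Boas(1997)]{boas}
van Emde Boas, P. 1997. The Convenience of Tilings. In \emph{Complexity, Logic, and
Recursion Theory}, 331--363. Marcel Dekker.

\bibitem[Whitney(1932)]{whitney}
Whitney, H. 1932. Congruent Graphs and the Connectivity of Graphs. \emph{American
Journal of Mathematics}, 54: 150--168.

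\bibitem[Winkler(1983)]{winkler}
Winkler, P.~M. 1983. Existence of Graphs with a Given Set of $r$-Neighborhoods.
\emph{Journal of Combinatorial Theory, Series B}, 34: 165--176.

\bibitem[Yang(2026)]{yang}
Yang, F. 2026. On the Expressive Power of Implicit Line-Graph Higher-Order
Weisfeiler-Leman. arXiv:2609.16412.

\end{thebibliography}
\end{document}
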